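# Online Machine Teaching under Learning Rate Uncertainty: Exact Rates with Binary Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a gradient descent learner of a quadratic loss can be taught with labels $\pm1$ when its learning rate is only known to lie in an interval $[\tau_-,\tau_+]$. We answer this for unit-norm examples in dimension $d\ge2$. Targets of norm at least one can be taught exponentially fast. For every other target, exponential teaching is impossible, however short the interval. Without feedback, the minimax mean square error after $n$ examples is $n^{-\beta+o(1)}$, where $\beta$ is an explicit ratio of elliptic integrals. With feedback corrupted by Gaussian noise of any positive variance, it is $\exp\big(-(1+o(1))\log^2n\,/\,(2\log\frac1{1-\tau_+})\big)$. Both rates are attained by a teacher that plans backwards with a variant of the Schur algorithm. We also prove lower bounds for finite pools and for examples with an offset coordinate.

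**Key words.** Machine teaching, unknown learning rate, noisy feedback, harmonic measure, Schur algorithm

**MSC codes.** 68W40, 93C55, 30C85

## 1. Introduction.

A teacher who knows the right model can train a learning algorithm with far fewer examples than random sampling needs. For gradient descent learners, Liu et al. [8] showed that an omniscient teacher can reduce the error exponentially fast, and Lessard et al. [7] studied shortest teaching sequences through optimal control. Later work weakened omniscience. Martin-Urcelay, Rozell and Bloch [10] consider a learner of a quadratic loss that receives labels $\pm1$, starts from an unknown state, and returns either nothing or a noisy prediction. They also allow an unknown orthonormal map between feature spaces, with normalized word vectors as their application.

Their teacher still knows the learning rate exactly. Existing results make this assumption look harmless. With exact feedback, the rate can be measured [9, Section 6]. With real labels $y=\theta^Tx$, every update fixes the target $\theta$, and one sequence teaches learners with different rates exponentially fast [17]. With binary labels, however, there may be no example that fixes $\theta$. The teacher must then balance updates that each move the learner off the target, and the balance depends on the learning rate. To our knowledge, the cost of not knowing the rate in this situation has not been studied.

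The closest mathematical work lies elsewhere. In dimension one, the state of the learner is a power series with coefficients $\pm1$. How small such series can be is studied in [2, 5], and their sensitivity to the base is a known difficulty for beta-encoders [3]. As in [2], our lower bounds rest on analytic continuation, where power laws are a familiar phenomenon [4]. The link between parameter-dependent control and polynomial approximation is standard for linear systems with unconstrained inputs [13]. Here the dynamics are nonlinear in the example and the inputs are constrained. The main task is to show that analytic continuation is nevertheless the only obstruction.

Our contributions are the following.

1. We determine the exact polynomial rate of teaching without feedback on the unit sphere (Theorem 3.2).
2. We determine the exact rate with noisy feedback. It is quasi-polynomial, and its leading constant depends on neither the noise level nor the dimension (Theorem 3.6).
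3. We show that finite normalized pools are slower still (Theorem 4.1), that short examples restore exponential teaching (Proposition 4.2), and that an arbitrarily small unknown gain in the feature map destroys it (Corollary 4.3).

## 2. Framework.

We use the learner and the feedback of [10]. At step $i$ the teacher presents an example $x_i$ from a compact set $\mathcal X\subset\mathbb R^d$ with any label $y_i\in\{-1,1\}$. The learner updates its state by
$$\widehat\theta_{i+1}=\widehat\theta_i-\tau\big(\widehat\theta_i^Tx_i-y_i\big)x_i. \tag{2.1}$$
The initial state has a Gaussian law $p_0$. We allow a point mass, so our lower bounds also hold for a known initialization. When feedback is available, the teacher observes
$$s_i=\widehat\theta_{i+1}^Tx_i+w_i, \tag{2.2}$$
with independent noises $w_i\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$.

We rescale so that $\max_{\mathcal X}\|x\|=1$. The teacher knows $\theta$, $p_0$, $\sigma$ and the number $n$ of examples. About $\tau$ it knows only that $\tau\in[\tau_-,\tau_+]$, where $0<\tau_-<\tau_+<1$. We study the minimax Mean Square Error (MSE)
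$$V_n=\inf_{\text{teachers}}\ \sup_{\tau\in[\tau_-,\tau_+]}\mathbb E\|\widehat\theta_n-\theta\|^2$$
over randomized teachers without feedback. We write $V_n^F$ for the same quantity over randomized adaptive teachers that observe (2.2).

It is necessary to measure the error at a known deadline. Let
$$r=\min_{x\in\mathcal X,\ y=\pm1}|y-\theta^Tx|.$$
Then $\|\widehat\theta_{i+1}-\widehat\theta_i\|\ge\tau\|x_i\|(r-\|\widehat\theta_i-\theta\|)$. If $r>0$ and $0\notin\mathcal X$, no teacher can make the whole sequence converge to $\theta$, even when $\tau$ is known. In particular, [10, Corollary 3.4] needs a restriction on the target. We use no result of [10].

Put $\lambda=1-\tau$ and $\Lambda=[\lambda_-,\lambda_+]=[1-\tau_+,1-\tau_-]$. A *word* is a finite sequence of example-label pairs. For a fixed word and initial state, (2.1) defines vector polynomials $\widehat\theta_i(\lambda)$, which we also evaluate at complex $\lambda$.

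We need three standard facts from potential theory [12, Chapter 4]. For a nondegenerate closed interval $J\subset(0,\rho)$, the *harmonic measure* $\omega_\rho(z,J)$ is the continuous function on $|z|\le\rho$ that equals $1$ on $J$, equals $0$ on $|z|=\rho$, and is harmonic elsewhere.

- The Green function of this disc with real pole $t$ is $G_\rho(z,t)=\log\big|\frac{\rho^2-zt}{\rho(z-t)}\big|$.
- By the Riesz decomposition, $\omega_\rho(z,J)=\int G_\rho(z,t)\,d\nu(t)$ for a finite positive measure $\nu$ on $J$.
- By the two-constants theorem, a polynomial $F$ with $|F|\le M$ on the disc satisfies
$$|F(z)|\le M\big(\max_J|F|/M\big)^{\omega_\rho(z,J)}. \tag{2.3}$$

The positive constants $c,C$ and the terms $o(1)$ may depend on the fixed parameters of the problem and on $\rho$. They never depend on the word or on the teacher.

## 3. Theoretical Guarantees.

Can one word teach all the learners in the interval? How much does feedback add? In this section $d\ge2$, $\mathcal X$ is the unit sphere, and $\|\theta\|<1$, so that $r=1-\|\theta\|$. The other targets are treated in Proposition 4.2.

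### 3.1. Teaching without Feedback.

Our teacher runs the learner backwards from $\theta$, for all $\lambda$ at once. Undoing the example $(u,1)$ divides $u^T\widehat\theta-1$ by $\lambda$. This creates a pole at $\lambda=0$ unless $u^T\widehat\theta(0)=1$, which is possible only when $\|\widehat\theta(0)\|\ge1$. The teacher can arrange this by adding a vector multiple of a function $h$ that equals $1$ at the origin and is tiny on $\Lambda$.

Algorithm 3.1 implements this idea. Removing one factor at a time by dividing by $\lambda$ goes back to Schur [14], and the same matrix factors appear in lossless filter banks [15]. The corrections and the stopping rule are specific to our problem. We write $\langle\cdot\rangle$ for the average over the circle $|\lambda|^2=\lambda_+$.

---
**Algorithm 3.1** Backward Teaching

**Input:** an integer $L\ge1$, and a function $h$ analytic in the unit disc, with real Taylor coefficients and $h(0)=1$.

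Set $f_0\equiv\theta$, $\Psi_0\equiv I$ and $t_0=0$. For $k=0,1,\dots$, while $t_k<L$:

1. If $\|f_k(0)\|<\sqrt d$, let $\delta_k$ be a shortest vector with $\|f_k(0)+\delta_k\|=\sqrt d$. Otherwise let $\delta_k=0$.
2. Set $g_k=f_k+h\delta_k$ and $c_k=g_k(0)$.
3. Let $u_k$ maximize $\langle\|\Psi_ku\|^2\rangle$ over real unit vectors $u$ with $u^Tc_k=1$.
4. Set $f_{k+1}=g_k+(\lambda^{-1}-1)(u_k^Tg_k-1)u_k$.
5. Set $\Psi_{k+1}=\Psi_k\big(I-(1-\lambda)u_ku_k^T\big)$ and $t_{k+1}=t_k+\|c_k\|^{-2}$.

**Output:** the word $(u_{N-1},1),\dots,(u_0,1)$, where $N$ is the number of iterations.

---

**Lemma 3.1.** *Suppose that $|h|\le M$ in the unit disc. Algorithm 3.1 stops with $N\le25d^3L^4M^2$. For every $\lambda\in\Lambda$, its output takes any state $v$ to a state $v'$ with*
$$\|v'-\theta\|\le d^{3/2}L\,|h(\lambda)|+Ce^{-\tau_-L/2}\big(\|v\|+L^2M\big), \tag{3.1}$$
*where $C$ depends only on $d$ and $\tau_-$.*

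*Proof.* We bound in turn the energy of the plan, its length, the contraction and the final error.

**Energy.** Since $u_k^Tc_k=1$, we can write $u_k^Tg_k=1+\lambda\gamma_k$ with $\gamma_k$ analytic. Step 4 replaces this component by $1+\gamma_k$ and keeps the components orthogonal to $u_k$. Hence $f_{k+1}$ is analytic, and the learner's update with $(u_k,1)$ maps $f_{k+1}(\lambda)$ to $g_k(\lambda)$.

For $f=\sum_ja_j\lambda^j$, let $[f]^2=\sum_{j\ge1}\|a_j\|^2$. With $\xi_k=\gamma_k(0)$ we have $f_{k+1}(0)=c_k+\xi_ku_k$, and
$$[f_{k+1}]^2=[g_k]^2-\xi_k^2,\qquad \|f_{k+1}(0)\|^2=\|c_k\|^2+2\xi_k+\xi_k^2. \tag{3.2}$$
Each iteration with $\delta_k\ne0$ increases $t_k$ by $1/d$, so there are at most $dL$ of them. As $\|\delta_k\|\le\sqrt d$,
$$\sum_k\|\delta_k\|\le d^{3/2}L. \tag{3.3}$$
Put $S=d^{3/2}LM$, and note that $M\ge1$. Parseval's identity gives $[h]\le M$, so $[g_k]\le[f_k]+M\|\delta_k\|$. Since $[f_0]=0$, all the $[f_k]$ and $[g_k]$ are at most $S$. Summing (3.2) over any initial range of iterations gives
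$$\sum_k\xi_k^2\le\sum_k\big([g_k]^2-[f_k]^2\big)\le2S\sum_kM\|\delta_k\|\le2S^2.$$

**Length.** Suppose that at least $K$ iterations are executed. We have $\|c_k\|^2=\max\{d,\|f_k(0)\|^2\}$ and $\|c_0\|^2=d$. By (3.2), induction and the Cauchy–Schwarz inequality, for $k<K$,
$$\max\big\{\|c_k\|^2,\|f_{k+1}(0)\|^2\big\}\le d+\sum_{j\le k}\big(2|\xi_j|+\xi_j^2\big)\le3S^2+3S\sqrt K. \tag{3.4}$$
Since $t_{K-1}<L$, it follows that $K<1+3LS^2+3LS\sqrt K$. If $K>25L^2S^2$, the right side is less than $4K/25+3K/5$, a contradiction. Hence $N\le25L^2S^2$, as claimed.

Now (3.4) gives $\|f_N(0)\|^2+[f_N]^2\le19LS^2$. By the Cauchy–Schwarz inequality, $\|f_N(\lambda)\|\le CL^2M$ on $\Lambda$.

**Contraction.** Let $u$ be uniform on the feasible set of step 3. The matrix $\mathbb E[uu^T]$ has eigenvalue $\|c_k\|^{-2}$ along $c_k$ and eigenvalue $(1-\|c_k\|^{-2})/(d-1)$ on $c_k^\perp$. Because $\|c_k\|^2\ge d$, we get $\mathbb E[uu^T]\succeq\|c_k\|^{-2}I$.

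Let $T_k=\langle\|\Psi_k\|_{\rm Fro}^2\rangle$. On the circle of averaging, $1-|\lambda|^2=\tau_-$. The maximizer $u_k$ does at least as well as the random $u$, so
$$T_{k+1}=T_k-\tau_-\langle\|\Psi_ku_k\|^2\rangle\le\big(1-\tau_-\|c_k\|^{-2}\big)T_k.$$
Thus $T_N\le de^{-\tau_-t_N}\le de^{-\tau_-L}$. Since $\lambda_+<\sqrt{\lambda_+}$, Cauchy's formula gives $\|\Psi_N(\lambda)\|\le Ce^{-\tau_-L/2}$ on $\Lambda$.

**Error.** Fix $\lambda\in\Lambda$. Let $v_k$ be the learner's state when $k$ examples remain, so that $v_N=v$ and $v_0=v'$. The same update maps $v_{k+1}$ to $v_k$ and $f_{k+1}$ to $f_k+h\delta_k$. Therefore
$$v_k-f_k=\big(I-(1-\lambda)u_ku_k^T\big)(v_{k+1}-f_{k+1})+h\delta_k.$$
Iterating, we obtain
$$v'-\theta=\Psi_N(v-f_N)+h\sum_{k<N}\Psi_k\delta_k.$$
Since $\|\Psi_k(\lambda)\|\le1$, the bounds above and (3.3) give (3.1). ∎

So $n$ examples suffice to use any $h$ of size about $\sqrt n$. The next theorem shows that nothing better is possible. Define
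$$a=\frac{\tau_-}{2-\tau_-},\qquad b=\frac{\tau_+}{2-\tau_+},\qquad Q(t)=\sqrt{(t^2-a^2)(t^2-b^2)}.$$

**Theorem 3.2.** *Let $d\ge2$, let $\mathcal X$ be the unit sphere, and let $\|\theta\|<1$. Then*
$$V_n=n^{-\beta+o(1)},\qquad\text{where}\quad \beta=\frac{\int_b^1dt/Q(t)}{\int_1^\infty dt/Q(t)}.$$

For example, $\beta\approx1.6$ for $\tau\in[1/2,3/4]$. For a fixed ratio $\tau_-/\tau_+$ and small rates, $\beta$ is of order $1/\tau_+$.

We first interpret $\beta$. The map $\zeta=(1-\lambda)/(1+\lambda)$ sends the unit disc to the right half-plane, $\Lambda$ to $[a,b]$, and $0$ to $1$. The Schwarz–Christoffel map $\zeta\mapsto\int_\zeta^\infty dt/Q(t)$ sends the first quadrant onto a rectangle. The vertical sides are the images of the positive imaginary axis and of $[a,b]$. Its real part, extended by reflection and divided by $\int_b^\infty dt/Q(t)$, is therefore the harmonic measure of $[a,b]$. Hence
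$$\omega_*:=\omega_1(0,\Lambda)=\frac1{1+\beta}. \tag{3.5}$$

The proof uses three lemmas. The first is a classical construction with Blaschke products, in the manner of Walsh [16].

**Lemma 3.3.** *As $M\to\infty$, there are inputs $h$ for Algorithm 3.1 with $|h|\le M$ in the unit disc and $\max_\Lambda|h|\le M^{-\beta+o(1)}$.*

*Proof.* Write $\omega_1(z,\Lambda)=\int G_1(z,t)\,d\nu(t)$ and $m=\nu(\Lambda)$. The potential is finite, so $\nu$ has no atoms. Cut $\Lambda$ at $\lambda_-=z_0<\dots<z_k=\lambda_+$ into $k$ cells of mass $m/k$, and set
$$h(z)=\prod_{j=0}^k\frac{z_j-z}{z_j(1-z_jz)},\qquad\text{so that}\quad\log|h(z)|=\sum_jG_1(0,z_j)-\sum_jG_1(z,z_j).$$
As $G_1(0,t)=\log(1/t)$ is monotone and bounded on $\Lambda$,
$$\log\sup_{|z|<1}|h(z)|=\sum_jG_1(0,z_j)=k\omega_*/m+O(1).$$

Now let $z\in\Lambda$, and let $I_z$ be a cell containing it. The function $G_1(z,t)$ decreases as $t$ moves away from $z$ on either side. Comparing each other cell with its endpoint nearest to $z$ gives
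$$\sum_jG_1(z,z_j)\ge\frac km\Big(1-\int_{I_z}G_1(z,t)\,d\nu(t)\Big).$$
For any $A>0$, the last integral is at most $Am/k+\int(G_1(z,t)-A)_+\,d\nu(t)$. By Dini's theorem, the second term tends to zero uniformly on $\Lambda$ as $A\to\infty$. Hence $\log\max_\Lambda|h|\le-k(1-\omega_*-o(1))/m$. Take $k=(m/\omega_*)\log M-O(1)$ and use (3.5). ∎

The second lemma is an energy estimate of the kind familiar from the analysis of the LMS filter [6], applied at complex learning rates. We state it for more general examples than unit vectors.

**Lemma 3.4.** *Let $\rho<1$. For every word with $\frac12\le\|x_i\|^2\le1$ and every complex $\lambda$ with $|\lambda|\le\rho$,*
$$\|\widehat\theta_n(\lambda)\|^2+\sum_{i<n}|x_i^T\widehat\theta_{i+1}(\lambda)|^2\le C\big(\|\widehat\theta_0\|^2+n\big).$$

*Proof.* Step $i$ changes only the component $\alpha_i=x_i^T\widehat\theta_i/\|x_i\|$, which becomes
$$\alpha_i'=\big(1-(1-\lambda)\|x_i\|^2\big)\alpha_i+(1-\lambda)\|x_i\|y_i. \tag{3.6}$$
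The multiplier has modulus at most $\kappa=(1+\rho)/2$, so $|\alpha_i'|\le\kappa|\alpha_i|+2$. By convexity, $|\alpha_i'|^2\le\kappa|\alpha_i|^2+4/(1-\kappa)$. Thus
$$\|\widehat\theta_{i+1}\|^2+(1-\kappa)|\alpha_i|^2\le\|\widehat\theta_i\|^2+4/(1-\kappa).$$
Sum over $i$ and use $|x_i^T\widehat\theta_{i+1}|\le|\alpha_i|+2$. ∎

The third lemma extends (2.3) to random polynomials.

**Lemma 3.5.** *Let $\lambda_+<\rho<1$, let $J\subset\Lambda$ be a nondegenerate closed interval, and let $Z\subset(-\rho,0]$ be compact. Let $F$ be a random polynomial that always satisfies $|F|\le M$ on $|z|\le\rho$ and $\max_Z|F|\ge r>0$. Put $\omega=\min_Z\omega_\rho(\cdot,J)$ and $\eta=M(r/M)^{1/\omega}$. Then*
$$\sup_{\lambda\in J}\mathbb E|F(\lambda)|\ge\frac{c\,\eta}{\log(2M/\eta)},$$
*where $c$ depends only on $\lambda_+/\rho$.*

*Proof.* Call the supremum $\varepsilon$. By (2.3), we always have $\max_J|F|\ge\eta$. The Taylor polynomial of $F$ of degree less than $k$ differs from $F$ on $\Lambda$ by at most $CM(\lambda_+/\rho)^k$.

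Interpolate this Taylor polynomial at the $k$ Chebyshev nodes of $J$. After rescaling $J$ to $[-1,1]$, the Lagrange basis polynomial at the node $\cos\phi_j$, evaluated at $\cos\phi$, is $\frac1k\big(1+2\sum_{l=1}^{k-1}\cos l\phi_j\cos l\phi\big)$. It is therefore bounded by $2$. Taking expectations gives
$$\eta\le2k\varepsilon+(2k+1)CM(\lambda_+/\rho)^k.$$
For some $k\le C\log(2M/\eta)$, the last term is at most $\eta/2$. ∎

*Proof of Theorem 3.2.*

**Achievability.** Set
$$L=\lceil\log^3n\rceil,\qquad M=\frac{\sqrt n}{8d^{3/2}L^2}, \tag{3.7}$$
and take $h$ from Lemma 3.3. Algorithm 3.1 returns $N\le n/2$ examples. Precede them by $n-N$ copies of $(e_1,1)$, where $e_1$ is the first coordinate vector. These copies leave a state of norm at most $\|\widehat\theta_0\|+1$. By (3.1), the MSE is at most $n^{-\beta+o(1)}$, uniformly on $\Lambda$.

**Converse.** Consider a teacher with worst-case MSE $V$. Fix $R$ with $\mathbb P(\|\widehat\theta_0\|\le R)\ge1/2$, and condition on this event. Define
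$$F(\lambda)=x_{n-1}^T\big(\widehat\theta_n(\lambda)-\theta\big). \tag{3.8}$$
Without feedback, the law of this random polynomial does not depend on the true learning rate. Hence $\mathbb E|F(\lambda)|\le\sqrt{2V}$ for all $\lambda\in\Lambda$.

At $\lambda=0$ the learner fits its last example exactly, by (3.6). Thus $|F(0)|=|y_{n-1}-\theta^Tx_{n-1}|\ge r$. For $\rho\in(\lambda_+,1)$, Lemma 3.4 gives $|F|\le C\sqrt n$ on $|\lambda|\le\rho$. Lemma 3.5 with $J=\Lambda$ and $Z=\{0\}$ yields
$$V\ge c\,n^{1-1/\omega_\rho(0,\Lambda)}/\log^2n.$$
Finally, $\omega_\rho(0,\Lambda)=\omega_1(0,\Lambda/\rho)\to\omega_*$ as $\rho\to1$, because (3.5) is continuous in the endpoints of the interval. ∎

### 3.2. Teaching with Noisy Feedback.

Feedback lets the teacher estimate $\tau$ to within about $n^{-1/2}$, which suggests an MSE of order $1/n$. The teacher can do much better by cancelling the estimation error to order $\log n$. It cannot go further.

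**Theorem 3.6.** *Let $d\ge2$, let $\mathcal X$ be the unit sphere, and let $\|\theta\|<1$. For every $\sigma>0$,*
$$V_n^F=\exp\left(-(1+o(1))\,\frac{\log^2n}{2\log\frac1{1-\tau_+}}\right).$$

*Proof.*

**Achievability.** For the first $m=\lfloor n/2\rfloor$ steps, present $(e_1,(-1)^i)$. With $\zeta=(1-\lambda)/(1+\lambda)$, induction gives
$$e_1^T\widehat\theta_{i+1}=(-1)^i\zeta+\lambda^{i+1}\big(e_1^T\widehat\theta_0+\zeta\big).$$
So $\widehat\zeta=\frac1m\sum_{i<m}(-1)^is_i$ differs from $\zeta$ by an $\mathcal N(0,\sigma^2/m)$ variable plus a term of size at most $(\|\widehat\theta_0\|+1)/m$.

Clip $\widehat\zeta$ to $[a,b]$, apply the 2-Lipschitz map $\zeta\mapsto(1-\zeta)/(1+\zeta)$, and round to a finite $1/n$-net of $\Lambda$. Call the result $\widehat\lambda$. By Gaussian tail bounds, uniformly in $\lambda\in\Lambda$,
$$\mathbb P\big(|\widehat\lambda-\lambda|>n^{-1/2}\log^2n\big)\le Ce^{-c\log^4n}.$$
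With $L$ and $M$ as in (3.7), run Algorithm 3.1 on
$$h(z)=\left(\frac{\widehat\lambda-z}{\widehat\lambda(1-\widehat\lambda z)}\right)^k,\qquad k=\left\lfloor\frac{\log M}{\log(1/\lambda_-)}\right\rfloor.$$
In the unit disc, $|h|\le\widehat\lambda^{-k}\le M$, so $N\le n/2$. Present $n-m-N$ copies of $(e_1,1)$ and then the output word. We have
$$\mathbb E|h(\lambda)|^2\le\big(Cn^{-1/2}\log^2n\big)^{2k}+CM^2e^{-c\log^4n}=\exp\left(-(1+o(1))\frac{\log^2n}{2\log(1/\lambda_-)}\right).$$
The bound (3.1) holds for each realization, with $\|v\|\le\|\widehat\theta_0\|+1$. Its second term contributes at most $Ce^{-c\log^3n}$ to the MSE. This proves the upper bound.

**Converse.** We show that feedback is of bounded use on $J=[\lambda_-,\lambda_-+n^{-1/2}]$, which lies in $\Lambda$ for large $n$. Consider a teacher with worst-case MSE $V$. Fix $\rho\in(\lambda_+,1)$, and condition on $\|\widehat\theta_0\|\le R$ as before.

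Let $\mathbb P_\lambda$ be the joint law of $\widehat\theta_0$, the teacher's random seed and $s_0,\dots,s_{n-1}$ when the true parameter is $\lambda$. These variables determine the word. They therefore determine the polynomial $F$ of (3.8) and the polynomials $\mu_i(z)=x_i^T\widehat\theta_{i+1}(z)$. Each $\mu_i$ is determined before $s_i$ is observed.

By Lemma 3.4, the vector $(\mu_i(z))_{i<n}$ has norm at most $C\sqrt n$ on $|z|\le\rho$. By Cauchy's estimate, its derivative has norm at most $C\sqrt n$ on $\Lambda$. For $\lambda\in J$, the differences $\Delta_i=\mu_i(\lambda_-)-\mu_i(\lambda)$ thus always satisfy $\sum_i\Delta_i^2\le C_1$, with $C_1$ independent of $n$.

Under $\mathbb P_{\lambda_-}$ the noises are $w_i=s_i-\mu_i(\lambda_-)$, and
$$\ell:=\frac{d\mathbb P_{\lambda_-}}{d\mathbb P_\lambda}=\exp\left(\sum_i\Big(\frac{\Delta_iw_i}{\sigma^2}-\frac{\Delta_i^2}{2\sigma^2}\Big)\right)\exp\left(\sum_i\frac{\Delta_i^2}{\sigma^2}\right).$$
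The first factor has mean one, by successive conditioning. Hence $\mathbb E_{\lambda_-}\ell\le e^{C_1/\sigma^2}$. The Cauchy–Schwarz inequality gives, for every $\lambda\in J$,
$$\big(\mathbb E_{\lambda_-}|F(\lambda)|\big)^2\le\mathbb E_\lambda|F(\lambda)|^2\cdot\mathbb E_{\lambda_-}\ell\le2e^{C_1/\sigma^2}V. \tag{3.9}$$
We can now apply Lemma 3.5 under the single law $\mathbb P_{\lambda_-}$.

It remains to estimate the harmonic measure. The potential $|J|^{-1}\int_JG_\rho(z,t)\,dt$ is continuous, is harmonic off $J$, and vanishes on $|z|=\rho$. Since $G_\rho(z,t)\le\log(2/|z-t|)$, it is at most $\log(4e/|J|)$. The maximum principle gives
$$\omega_\rho(z,J)\ge\frac{\min_{t\in J}G_\rho(z,t)}{\log(4e/|J|)}. \tag{3.10}$$
In Lemma 3.5, take $Z=\{0\}$ and $M=C\sqrt n$. As $G_\rho(0,t)=\log(\rho/t)$,
$$\log\frac M\eta=\frac{\log(M/r)}{\omega_\rho(0,J)}\le(1+o(1))\frac{\log^2n}{4\log(\rho/\lambda_-)}.$$
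Together with (3.9), this gives $\log(1/V)\le(1+o(1))\log^2n\,/\,(2\log(\rho/\lambda_-))$. Let $n\to\infty$ and then $\rho\to1$. ∎

The teacher in this proof first probes and then teaches. For an unknown initialization, [10] reports gains from doing both at once. For an unknown learning rate, Theorem 3.6 shows that interleaving cannot improve even the leading constant in the exponent.

## 4. Other Example Sets and Mappings.

### 4.1. Offsets and Finite Pools.

The lower bounds use little about the sphere.

**Theorem 4.1.** *Suppose that $q\le\|x\|^2\le1$ on $\mathcal X$ for some $q>1/2$, and that $r>0$. Then, for all large $n$,*
$$V_n\ge n^{-C}\qquad\text{and}\qquad V_n^F\ge e^{-C\log^2n}.$$
*If moreover $\mathcal X$ is finite, then $V_n\ge c$ and $V_n^F\ge n^{-C}$ for all large $n$.*

*Proof.* Take $Z=[1-1/q,0]$ and $\rho<1$ with $\rho>\max\{\lambda_+,1/q-1\}$. By (3.6), the last example is fitted exactly at $\lambda=1-\|x_{n-1}\|^{-2}\in Z$, so $\max_Z|F|\ge r$.

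Repeat the two converse proofs with this $Z$. The Green function is bounded below by a positive constant on $Z\times\Lambda$. So (3.10), which holds for any interval $J\subset\Lambda$, gives
$$\log(M/\eta)\le C\log(4e/|J|)\log(M/r).$$
Taking $M=C\sqrt n$ proves the first two claims. The last two follow if, for finite $\mathcal X$, we can take $M$ independent of $n$. For projections, such boundedness is proved in [1, 11]. We need it for complex $|\lambda|\le\rho$.

A word acts as $v\mapsto\Phi v+p$, with $\|\Phi\|\le1$. If $U$ is the complex span of its examples, then $p\in U$, $\Phi U\subset U$, and $\Phi$ is the identity on $U^\perp$. We show by induction on $k$ that there are $\kappa_k<1$ and $B_k$ such that $\|\Phi|_U\|\le\kappa_k$ and $\|p\|\le B_k$ whenever $\dim U\le k$. The case $k=0$ is trivial.

If $\dim U=k$, cut the word into consecutive shortest blocks that span $U$, followed by a remainder of smaller span. Each block consists of a word with span $U'$ of dimension $k-1$ and linear part $\Phi'$, followed by one example $x\notin U'$.

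Let $v\in U$ be a unit vector, and let $v'$ be its projection on $U'$. Let $D$ be the decrease in the squared norm of $v$ under the linear part of the block. With $\kappa=(1+\rho)/2$,
$$(1-\kappa_{k-1}^2)\|v'\|^2\le D,\qquad(1-\kappa^2)|x^T\Phi'v|^2\le D,\qquad\|\Phi'v-v\|\le2\|v'\|.$$
Hence $\|v'\|+|x^Tv|\le C\sqrt D$. The left side is a norm on $U$, and there are finitely many pairs $(U',x)$. So $D\ge c$, and all blocks contract $U$ by a common factor $\kappa_k\in[\kappa_{k-1},1)$. Each block has a translation of norm at most $B_{k-1}+2$. We may therefore take $B_k=B_{k-1}+(B_{k-1}+2)/(1-\kappa_k)$.

It follows that $|F|\le R+B_d+\|\theta\|$ on $|\lambda|\le\rho$, as needed. ∎

After rescaling, Theorem 4.1 covers the synthesis set of [10], with first coordinate $1$ and $\|x\|^2\le P_{\mathbf x}$, whenever $P_{\mathbf x}<2$. It also covers every finite pool of normalized word vectors, with or without an offset coordinate. For a finite pool, $r>0$ holds for all targets outside finitely many hyperplanes.

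### 4.2. When Exponential Teaching Survives.

The slow rates of Section 3 require a small target, an unknown learning rate and a constraint on the lengths of the examples. Removing any one of these restores exponential teaching.

**Proposition 4.2.** *Let $d\ge2$. A teacher without feedback achieves worst-case MSE at most $Ce^{-cn}$ in each of the following cases:*

*(a) $\mathcal X$ is the unit sphere and $\|\theta\|\ge1$;*

*(b) $\mathcal X$ is the unit sphere and the teacher is told $\tau$;*

*(c) $\mathcal X$ is the unit ball.*

*Proof.* (a) If $\|\theta\|>1$, the unit vectors with $\theta^Tx=1$ contain a basis. Cycle through it with label $1$. Each cycle multiplies the error by $\prod_j(I-\tau x_jx_j^T)$. A vector whose norm is preserved must be orthogonal to every $x_j$. So this product has norm less than one, uniformly in $\tau$ by compactness. If $\|\theta\|=1$, teach $2\theta$ for $\lfloor n/2\rfloor$ steps and then repeat $(\theta,1)$.

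In the other two cases we may now assume that $\|\theta\|<1$.

(b) The preimage of $\theta$ under $m$ copies of $(e_1,1)$ has first coordinate $1-\lambda^{-m}(1-e_1^T\theta)$. For a large fixed $m$, its norm stays in a compact subset of $(1,\infty)$ as $\lambda$ ranges over $\Lambda$. Teach this preimage by (a), and finish with the $m$ copies.

(c) Examples along a coordinate axis affect only that coordinate. It thus suffices to treat a scalar target $|\theta|<1$, with examples $x\in[-1,1]$ and label $1$. Write the planned state as $\theta+(1-\lambda)\chi(\lambda)$. Undoing the example $x$ maps
$$\chi\mapsto\frac{\chi-x(1-\theta x)}{1-(1-\lambda)x^2}.$$
We work in the Banach algebra of real power series with norm $\|\chi\|_*=\sum_j2^j|\chi_j|$.

Let $\|\chi\|_*\le1$ and $|v|\le5$. For large $K$, undoing $K$ copies of $x=v/K$ gives $\chi-v+\psi_v$, where $\psi_v$ is continuous in $v$ and $\|\psi_v\|_*\le C/K$. Indeed, each step subtracts $v/K$, up to an error $O(K^{-2})$ on bounded sets. Fix $K$ so that $\|\psi_v\|_*\le1$.

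The constant term of $\chi-v+\psi_v$ is at least $3$ at $v=-5$ and at most $-3$ at $v=5$. Choose $v$ so that it equals $1-\theta$. Undoing $x=1$ then removes the constant term and divides by $\lambda$. The result has norm at most $\frac12\|\chi+\psi_v\|_*\le1$.

Starting from $\chi=0$, we can therefore repeat this block of $K+1$ examples any number $m$ of times. For each $\lambda\in\Lambda$, the resulting word maps some point within distance $1$ of $\theta$ exactly to $\theta$. It also contracts distances by a factor of at most $\lambda_+^m$. Take $m=\lfloor n/(d(K+1))\rfloor$ for each coordinate, and pad with $x=0$. ∎

Case (b) includes noiseless feedback. Presenting $e_1$ twice, with $y_1\ne s_0$, gives $s_1=s_0+\tau(y_1-s_0)$ and so reveals $\tau$. The rate of Theorem 3.6 is thus discontinuous at $\sigma=0$.

### 4.3. Mappings with an Unknown Gain.

An unknown orthonormal map between feature spaces does not change the teaching problem, as observed in [10]. This invariance is not robust.

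**Corollary 4.3.** *Let $d\ge2$, let $\mathcal X$ be the unit sphere, and let $\|\theta\|<1$. Suppose that $\tau$ is known, that $\widehat\theta_0=0$, and that the learner receives $\mathcal Gx$ in place of $x$. Here $\mathcal G=gO$, where the orthogonal matrix $O$ and the gain $g\in[g_-,g_+]$ are unknown, and $0<g_-<g_+<\tau^{-1/2}$. Then the minimax value of $\mathbb E\|\mathcal G^T\widehat\theta_n-\theta\|^2$, without and with feedback, is given by Theorems 3.2 and 3.6 with $\tau_\pm=\tau g_\pm^2$.*

*Proof.* Since $\mathcal G^T\mathcal G=g^2I$, the state $\mathcal G^T\widehat\theta_i$ obeys (2.1) and (2.2) with learning rate $\tau g^2$. ∎

Our results concern the parameter error, which is the criterion analyzed in [10]. On the sphere, a teacher who only wants the decision boundary can rescale a nonzero target and use Proposition 4.2(a). We have not determined whether the bounds of Theorem 4.1 are tight for the sets used in [10], or whether they extend to its synthesis set when $P_{\mathbf x}\ge2$.

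## REFERENCES

[1] R. Aharoni, P. Duchet, and B. Wajnryb, *Successive projections on hyperplanes*, J. Math. Anal. Appl., 103 (1984), pp. 134–138.

[2] P. Borwein, T. Erdélyi, and G. Kós, *Littlewood-type problems on [0,1]*, Proc. London Math. Soc., 79 (1999), pp. 22–46.

[3] I. Daubechies, C. S. Güntürk, Y. Wang, and Ö. Yılmaz, *The golden ratio encoder*, arXiv:0809.1257, 2008.

[4] Y. Grabovsky and N. Hovsepyan, *Explicit power laws in analytic continuation problems via reproducing kernel Hilbert spaces*, arXiv:1907.13325, 2019.

[5] C. S. Güntürk, *Approximation by power series with ±1 coefficients*, arXiv:math/0503373, 2005.

[6] B. Hassibi, A. H. Sayed, and T. Kailath, *$H^\infty$ optimality of the LMS algorithm*, IEEE Trans. Signal Process., 44 (1996), pp. 267–280.

[7] L. Lessard, X. Zhang, and X. Zhu, *An optimal control approach to sequential machine teaching*, in Proc. of AISTATS, 2019.

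[8] W. Liu, B. Dai, A. Humayun, C. Tay, C. Yu, L. B. Smith, J. M. Rehg, and L. Song, *Iterative machine teaching*, in Proc. of ICML, 2017.

[9] W. Liu, B. Dai, X. Li, Z. Liu, J. M. Rehg, and L. Song, *Towards black-box iterative machine teaching*, in Proc. of ICML, 2018.

[10] B. Martin-Urcelay, C. J. Rozell, and M. R. Bloch, *Online machine teaching under learner uncertainty: Gradient descent learners of a quadratic loss*, manuscript, 2024.

[11] R. Meshulam, *On products of contractions*, Discrete Math., 154 (1996), pp. 307–310.

[12] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[13] M. Schönlein and U. Helmke, *Controllability of ensembles of linear dynamical systems*, arXiv:1504.06167, 2015.

[14] I. Schur, *Über Potenzreihen, die im Innern des Einheitskreises beschränkt sind*, J. Reine Angew. Math., 147 (1917), pp. 205–232.

[15] P. P. Vaidyanathan, *Multirate Systems and Filter Banks*, Prentice Hall, 1993.

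[16] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, American Mathematical Society, 1935.

[17] T. Yeo, P. Kamalaruban, A. Singla, A. Merchant, T. Asselborn, L. Faucon, P. Dillenbourg, and V. Cevher, *Iterative classroom teaching*, in Proc. of AAAI, 2019.
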